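# Sharp Deformation Stability of Manifold Filters and Manifold Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ruiz and Ribeiro bound the effect of an $\epsilon$-deformation on a manifold neural network (MNN) whose filters are constant, up to $O(\epsilon)$, on each of finitely many groups of eigenvalues. We remove this restriction and determine, up to absolute constants, the worst-case deformation error of every bounded continuous filter. The error is $O(\epsilon)$ uniformly over all compact manifolds if and only if the frequency response is an operator Lipschitz function of $\log\lambda$. The upper bounds allow bi-Lipschitz deformations and arbitrary square integrable signals. They involve no eigengap, curvature or dimension, and they pass to MNNs. For integral Lipschitz filters the optimal rate is $\epsilon\log(1/\epsilon)$, and on every fixed manifold this rate is optimal up to a factor $\log\log(1/\epsilon)$. The lower bound also closes a gap left by Aleksandrov and Peller in the operator modulus of continuity of bounded Lipschitz functions.

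## I. Introduction

Convolutional architectures on point clouds and large geometric graphs are often analyzed through a continuous model, in which a filter is a function $h(\mathcal L)$ of the Laplace–Beltrami (LB) operator of a manifold. Such a filter commutes with isometries. This paper determines how far it can be from commuting with a map that changes lengths and volumes by a factor of at most $e^{\epsilon}$.

**Stability with Spectrum Separation.** The main theorem of Wang, Ruiz and Ribeiro [1, Theorem 5] gives an $O(\epsilon)$ bound for MNNs whose filters are Lipschitz, integral Lipschitz, and satisfy two frequency threshold conditions. These conditions split the spectrum into finitely many groups. The response may vary by only $O(\epsilon)$ on each group, and the constant grows with the number of groups [1, Proposition 4]. By Weyl's law, one group contains all but finitely many eigenvalues. For fixed thresholds, a filter that qualifies for every small $\epsilon$ is therefore a multiple of the identity plus an operator of finite rank.

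**Stability without Spectrum Separation.** Let $S_h(\epsilon)$ be the largest error of the filter $h$ over all manifolds and all $\epsilon$-deformations. Our main result (Theorem 2) is

$$S_h(\epsilon)\;\asymp\;\Omega_h(\epsilon)+\epsilon\,\|h-h(0)\|_\infty, \tag{1}$$

with absolute constants. Here $\Omega_h$ is the commutator modulus of continuity of $s\mapsto h(e^s)$, a quantity defined by matrices alone. For bounded filters, and for the MNNs built from them, we obtain three consequences.

1. If $\lambda h'(\lambda)$ is Hölder continuous in $\log\lambda$, the error is $O(\epsilon)$.
2. If $h$ is only integral Lipschitz, the error is $O(\epsilon\log(1/\epsilon))$, and this rate is attained.
3. Under the threshold conditions of [1], the error is $O(\epsilon)$, with no dependence on the number of groups or on either Lipschitz constant.

**Related Work and Significance.** Deformation stability originates with Mallat's scattering transform [2]; see [3] for less regular Euclidean deformations and [4] for graphs. The manifold scattering bounds of [5] concern bandlimited signals or single filters, with constants that depend on the manifold. Chew et al. [6] treat perturbations of a diffusion operator and its measure. Koke et al. [7] avoid spectral separation for graph filters that are Laplace transforms.

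The closest analytic result is due to Axelsson, Keith and McIntosh [8, Theorem 7.1]. On a fixed compact manifold, they prove that bounded *holomorphic* functions of the Hodge–Dirac operator depend in a Lipschitz way on $L^\infty$ changes of the metric. For the scalar LB operator, (1) replaces holomorphy by a necessary and sufficient condition, makes the constant independent of the manifold, and also gives the rate when Lipschitz stability fails.

We use the theory of operator moduli of continuity of Aleksandrov and Peller [9]–[11]. Relative perturbations of abstract operators are studied in [12], and [13] describes related function classes through bounded operator Lipschitz functions after a change of variables. A deformation also changes the inner product of $L^2$, and controlling this effect uniformly is the main analytic step here (Lemma 2). For bounded Lipschitz functions, [10] gives the upper bound $\epsilon\log(1/\epsilon)$ and the lower bound $\epsilon\sqrt{\log(1/\epsilon)}$, and leaves the correct order open. Theorem 3 shows that the upper bound is the correct order. We know of no earlier proof of this.

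**Organization.** Section II fixes notation. Section III treats filters and Section IV treats networks. Section V discusses the results, Section VI gives a consequence for graphs, and Section VII concludes. The appendices contain the proofs.

## II. Manifold Convolutional Filters

All manifolds are smooth, compact, connected and Riemannian, without boundary. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $0<\epsilon\le1/2$. Unmarked norms are $L^2$ norms or operator norms. Complexification preserves operator norms, so we use complex test signals when convenient.

### A. Laplace–Beltrami Operator

The LB operator $\mathcal L=-\operatorname{div}\nabla$ of $\mathcal M$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and a real orthonormal eigenbasis $(\phi_i)$. We write $P_t=e^{-t\mathcal L}$. Primes denote the same objects on a second manifold $\mathcal M'$.

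### B. Filters and Frequency Responses

**Definition 1 (Filter).** A filter is a bounded function $h:[0,\infty)\to\mathbb R^{F'\times F}$ that is continuous on $(0,\infty)$. It acts on $f\in L^2(\mathcal M;\mathbb R^F)$ by

$$h(\mathcal L)f=\sum_i h(\lambda_i)\langle f,\phi_i\rangle\phi_i .$$

We set $\|h\|_\infty=\sup_\lambda\|h(\lambda)\|$ and always write $\psi(s)=h(e^s)$.

Matrix values let us treat a whole filter bank as one filter. The filters of [1] are the scalar responses $h(\lambda)=\int_0^\infty\tilde h(t)e^{-t\lambda}dt$.

**Definition 2 (Integral Lipschitz filter [1], [4]).** A filter is $B_h$-integral Lipschitz if $\|h(a)-h(b)\|\le 2B_h|a-b|/(a+b)$ for all $a,b>0$.

For a Hermitian matrix $H$ with spectral projections $\Pi_s$, put $\psi(H)=\sum_s\psi(s)\otimes\Pi_s$. In products with $\psi(H)$, a matrix $X$ of the size of $H$ acts as $I\otimes X$.

**Definition 3 (Commutator modulus; cf. [10]).** Set

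$$\Omega_h(\epsilon)=\sup\big\{\|[\psi(H),X]\|:\ H=H^*,\ \|X\|\le1,\ \|[H,X]\|\le\epsilon\big\},$$

where the supremum runs over square matrices of all sizes.

Rescaling $X$ shows that $\Omega_h(\epsilon)=O(\epsilon)$ exactly when $\|[\psi(H),X]\|\le \mathrm{const}\,\|[H,X]\|$ for all $H$ and $X$. We then call $\psi$ *operator Lipschitz*. For scalar $\psi$ this is equivalent to the usual requirement $\|\psi(H)-\psi(H')\|\le\mathrm{const}\,\|H-H'\|$ [11].

## III. Stability of Manifold Filters to Deformations

**Definition 4 ($\epsilon$-deformation).** A bi-Lipschitz homeomorphism $\tau:\mathcal M\to\mathcal M'$ is an $\epsilon$-deformation if, almost everywhere, the singular values of $d\tau$ and their product $J$ lie in $[e^{-\epsilon},e^{\epsilon}]$. With $Tf=f\circ\tau$, define

$$D_\tau(h)=\|h(\mathcal L)T-Th(\mathcal L')\|,\qquad S_h(\epsilon)=\sup_{\mathcal M,\mathcal M',\tau}D_\tau(h),$$

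where $\tau$ ranges over $\epsilon$-deformations.

In [1], $\tau$ is a diffeomorphism of one $d$-dimensional manifold, with displacement at most $\epsilon$ and Jacobian matrix within $\epsilon$ of the identity. Such a map is a $2d\epsilon$-deformation. We do not need the displacement bound.

The deformed operator of [1] compares $\mathcal L(f\circ\tau)$ at $x$ with $\mathcal Lf$ at $\tau(x)$. We formalize it as $\mathcal L_\tau=T^{-1}\mathcal LT$. Since $\|T^{\pm1}\|\le e^{\epsilon/2}$, the quantities $\|h(\mathcal L_\tau)-h(\mathcal L)\|$ and $D_\tau(h)$ agree up to a factor $e^{\epsilon/2}$.

Our first theorem says that, apart from a small remainder, a deformation acts as a small *absolute* perturbation of $\log\mathcal L$.

**Theorem 1 (Structure of deformations).** For every $\epsilon$-deformation there is a decomposition $T=T_0+T_1$ with $\|T_1\|\le C\epsilon$. The operator $T_0$ maps constants to constants and mean-zero functions to mean-zero functions, and on the latter

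$$\|(\log\mathcal L)\,T_0-T_0\log\mathcal L'\|\le C\epsilon .$$

The left side denotes the norm of the corresponding matrix in the two eigenbases.

*Proof.* See Appendix B. ∎

### A. Characterization of Stable Filters

**Theorem 2 (Optimal filter stability).** For every filter $h$ and every $0<\epsilon\le1/2$,

$$c\big(\Omega_h(\epsilon)+\epsilon\|h-h(0)\|_\infty\big)\le S_h(\epsilon)\le C\big(\Omega_h(\epsilon)+\epsilon\|h-h(0)\|_\infty\big).$$

The lower bound holds even if only smooth self-maps are allowed. In particular, $S_h(\epsilon)=O(\epsilon)$ if and only if $\psi$ is operator Lipschitz.

*Proof.* See Appendix C. ∎

### B. Explicit Stability Bounds

The modulus $\Omega_h$ can be estimated from second differences of the response. Put

$$\omega_h(r)=\sup_{s\in\mathbb R,\ |u|\le r}\|\psi(s+u)-2\psi(s)+\psi(s-u)\|,\qquad K_\epsilon(h)=\|h\|_\infty+\int_\epsilon^1\frac{\omega_h(r)}{r^2}\,dr .$$

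**Proposition 1.** Every filter satisfies $\Omega_h(\epsilon)\le C\epsilon K_\epsilon(h)$, and hence $S_h(\epsilon)\le C\epsilon K_\epsilon(h)$.

The first inequality is a matrix-valued form of estimates in [9].

**Corollary 1.** Let $\tau$ be an $\epsilon$-deformation.

(a) If $h$ is $B_h$-integral Lipschitz, then $D_\tau(h)\le C\epsilon\big(\|h\|_\infty+B_h\log(1/\epsilon)\big)$.

(b) If $\|\psi'(s)-\psi'(t)\|\le M|s-t|^\alpha$ with $0<\alpha\le1$, then $D_\tau(h)\le C\epsilon(\|h\|_\infty+M/\alpha)$.

(c) If $h$ has an integrable impulse response $\tilde h$, then $D_\tau(h)\le C\epsilon\|\tilde h\|_{L^1}$.

(d) Let $\mathcal M'=\mathcal M$, and let $h$ be scalar with $|h|\le1$. Suppose the positive eigenvalues are divided into groups so that $|\lambda_i/\lambda_j-1|>\gamma$ across groups and $|h(\lambda_i)-h(\lambda_j)|\le\delta$ within groups. Then $D_\tau(h)\le C(\delta+\epsilon+\epsilon/\gamma)$.

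*Proof of both statements.* See Appendix D. ∎

The hypothesis of (d) is the frequency ratio threshold condition of [1], where $\delta$ is of order $\epsilon/\gamma$. Thus one of the four spectral conditions in [1, Theorem 5] already suffices.

### C. Lower Bounds for Integral Lipschitz Filters

One might hope to drop the threshold conditions from [1, Theorem 5] and keep the rate $O(\epsilon)$. This fails on every manifold.

Call a scalar filter *admissible* if it is smooth, vanishes on $[0,1]$, and satisfies $|h|\le1/2$ and $|\lambda h'(\lambda)|\le1/2$. Such a filter is non-amplifying and $1$-Lipschitz. It is also $1$-integral Lipschitz, because $\min(u,1)\le2\tanh u$ for $u\ge0$.

**Theorem 3 (Necessity of the logarithm).**

(a) There is an admissible filter such that, for all sufficiently small $\epsilon$, both $\Omega_h(\epsilon)$ and $S_h(\epsilon)$ are at least $c\,\epsilon\log(1/\epsilon)$.

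(b) For every manifold $\mathcal M$ there is an admissible filter $h$ with the following property. For all sufficiently small $\epsilon$, some smooth $\epsilon$-deformation $\tau:\mathcal M\to\mathcal M$ satisfies

$$D_\tau(h)\ge c\,\epsilon\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

Moreover, $\operatorname{dist}(x,\tau(x))\le\epsilon$, and $\tau$ is the identity outside one normal chart, in which $\|D\tau-I\|_F\le\epsilon$.

*Proof.* See Appendix E. ∎

## IV. Stability of Manifold Neural Networks

An MNN with filter banks $\mathbf H=(h_1,\dots,h_L)$ computes

$$f_0=f,\qquad f_l=\sigma\big(h_l(\mathcal L)f_{l-1}\big),\qquad \Phi(\mathbf H,\mathcal L,f)=f_L ,$$

where $h_l$ takes values in $\mathbb R^{F_l\times F_{l-1}}$.

**Assumption 1 (Activation).** The function $\sigma$ acts entrywise, is $1$-Lipschitz, and satisfies $\sigma(0)=0$.

**Theorem 4 (MNN stability).** Under Assumption 1, for every $\epsilon$-deformation and every $f\in L^2(\mathcal M';\mathbb R^{F_0})$,

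$$\|\Phi(\mathbf H,\mathcal L,Tf)-T\Phi(\mathbf H,\mathcal L',f)\|\le\sum_{l=1}^L D_\tau(h_l)\prod_{k\ne l}\|h_k\|_\infty\,\|f\|. \tag{2}$$

In particular, if $\mathcal M'=\mathcal M$ and $\|h_l\|_\infty\le1$ for all $l$, then

$$\|\Phi(\mathbf H,\mathcal L_\tau,f)-\Phi(\mathbf H,\mathcal L,f)\|\le C\sum_{l=1}^L\big(\epsilon+\Omega_{h_l}(\epsilon)\big)\|f\|\le C\epsilon\sum_{l=1}^LK_\epsilon(h_l)\,\|f\|. \tag{3}$$

Conversely, for a one-layer ReLU network, the supremum of the left side of (2) over $\|f\|=1$ is at least $D_\tau(h_1)/2$.

*Proof.* See Appendix F. ∎

In [1], each scalar filter is bounded by one, $F_0=F_L=1$, and the hidden layers have $F$ features. Passing from entries to matrices costs a factor $\sqrt{F_lF_{l-1}}$ in both $\|h_l\|_\infty$ and $D_\tau(h_l)$. The right side of (2) is then at most $LF^{L-1}\max_{l,p,q}D_\tau(h_l^{pq})\|f\|$. Together with Corollary 1(d), this recovers [1, Theorem 5].

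## V. Discussions

**Stability and discriminability.** A stable filter need not be asymptotically constant. For example, Corollary 1(b) applies to $\cos\log(1+\lambda)$. For $w\in C_c^2(0,\infty)$, it also applies to the wavelet bank $(w(2^j\lambda))_{|j|\le n}$. The supports have bounded overlap, so the constant is independent of the number of scales. By Proposition 1, a smooth pass band of relative width $\rho\le1$ has error $O(\epsilon/\rho)$ wherever it is centered.

**Alignment of outputs.** Inequality (2) compares outputs after aligning them by $\tau$. Some alignment or pooling is necessary. For $h\equiv1$, even a small rotation of the circle changes a high-frequency signal by order one.

**Limits of the results.** The lower bound in Theorem 2 uses manifolds of unbounded dimension, so it characterizes stability that is uniform over manifolds. On one fixed manifold, Corollary 1(a) and Theorem 3(b) leave a gap of $\log\log(1/\epsilon)$, which we do not close.

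## VI. From Manifolds to Graphs

**Proposition 2.** Let $\mathbf L$ and $\mathbf L'$ be the Laplacians of two weighted graphs on the same finite vertex set, with $e^{-\epsilon}w_{ij}\le w'_{ij}\le e^{\epsilon}w_{ij}$. Then

$$\|h(\mathbf L)-h(\mathbf L')\|\le S_h(\epsilon)\le C\epsilon K_\epsilon(h).$$

*Proof.* We have $e^{-\epsilon}\mathbf L\preceq\mathbf L'\preceq e^{\epsilon}\mathbf L$, so the two kernels coincide. Apply Lemma 3 on their orthogonal complement, and then Proposition 1. ∎

The recursion in Appendix F extends this bound to graph neural networks. The number $n$ of nodes does not appear. The bound of [4], for a related model of relative perturbations, contains a factor $\sqrt n$.

## VII. Conclusions

The worst-case deformation error of a manifold filter is determined by the commutator modulus of its response on the logarithmic frequency axis, together with the oscillation of that response. Spectrum separation is unnecessary. Integral Lipschitz filters, and the networks built from them, lose one logarithm in the worst case. Any Hölder regularity of $\psi'$ removes this loss.

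## Appendix

### A. Lemmas

Given real sequences $(s_i)$ and $(s'_j)$, a function $k$ on $\mathbb R$ and a matrix $X$, write

$$k\odot X=\big(k(s_i-s'_j)X_{ij}\big)_{i,j}.$$

The first lemma is standard [10, Sections 2 and 3].

**Lemma 1.** If $k(x)=\int e^{itx}d\mu(t)$ for a finite measure $\mu$, then $\|k\odot X\|\le\|\mu\|\,\|X\|$. This applies whenever $k\in H^1(\mathbb R)$.

*Proof.* We have $k\odot X=\int\operatorname{diag}(e^{its_i})\,X\operatorname{diag}(e^{-its'_j})\,d\mu(t)$. Functions in $H^1(\mathbb R)$ have integrable Fourier transforms by the Cauchy–Schwarz inequality. ∎

The next lemma controls the change of volume. Its proof follows the Carleson measure approach to paraproducts [15], but uses no doubling property or heat kernel estimate. The only external input is Stein's maximal theorem [14, Ch. III]: every symmetric Markov semigroup satisfies

$$\|\varphi^*\|\le C\|\varphi\|,\qquad\varphi^*=\sup_{t>0}|P_t\varphi|,$$

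with an absolute constant.

**Lemma 2.** Let $\tau$ be an $\epsilon$-deformation and let $b\in L^\infty(\mathcal M)$ be real. Then the matrix

$$\Big(\frac{\lambda_i}{\lambda_i+\lambda'_j}\,\langle b\,T\phi'_j,\phi_i\rangle\Big)_{i,j\ge1}$$

has norm at most $C\|b\|_\infty$.

*Proof.* Let $f$ and $g$ be finite real combinations of nonconstant eigenfunctions on $\mathcal M'$ and $\mathcal M$, respectively. Put $u_t=TP'_tf$ and $v_t=P_tg$. The bilinear form of the matrix is

$$\Lambda=\int_0^\infty\!\!\int_{\mathcal M}b\,u_t\,\mathcal Lv_t\;dt .$$

For fixed $f$ and $g$ this is continuous in $b\in L^2$. Approximating $b$ by $P_\delta b$, we may assume that $b$ is smooth and $|b|\le1$. Set

$$b_t=(I+t\mathcal L)^{-1}b=\int_0^\infty e^{-s}P_{st}b\,ds .$$

Then $|b_t|\le1$ and $t\mathcal Lb_t=b-b_t$, so $|\mathcal Lb_t|\le2/t$.

For a family of functions or vector fields $W_t$, write $\mathcal N(W)=(\int_0^\infty\|W_t\|^2dt)^{1/2}$. The spectral theorem gives $\mathcal N(\nabla P_t\varphi)\le\|\varphi\|$.

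*Step 1: a Caccioppoli inequality.* For Lipschitz $w$, integration by parts gives

$$\int w^2|\nabla b_t|^2=\int w^2b_t\mathcal Lb_t-2\int wb_t\nabla w\cdot\nabla b_t\le\frac2t\|w\|^2+\frac12\|w\nabla b_t\|^2+2\|\nabla w\|^2 .$$

Therefore

$$\|w\nabla b_t\|^2\le4t^{-1}\|w\|^2+4\|\nabla w\|^2. \tag{4}$$

*Step 2: a Carleson estimate.* We claim that for real $\varphi\in L^2(\mathcal M)$,

$$\mathcal N\big((P_t\varphi)\nabla b_t\big)\le C\|\varphi\|. \tag{5}$$

Let $Y(s,\varphi)=\mathcal N((P_t\varphi)\nabla P_{st}b)$. This is finite, because for smooth $b$ the quantity $\|\nabla P_tb\|_\infty$ is bounded and decays exponentially. With $w=P_t\varphi$ and $\beta=P_{st}b$,

$$\frac d{dt}\int w^2\beta^2=-2\int\beta^2|\nabla w|^2-4(1+s)\int w\beta\,\nabla w\cdot\nabla\beta-2s\int w^2|\nabla\beta|^2 .$$

Integrating in $t$ and using $|\beta|\le1$, we get

$$2sY^2\le\|\varphi\|^2+4(1+s)Y\|\varphi\| .$$

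Hence $Y(s,\varphi)\le5\|\varphi\|$ for $s\ge1$. For $s<1$ we have $|P_t\varphi|=|P_{st}P_{(1-s)t}\varphi|\le P_{st}\varphi^*$. Changing variables in $t$ gives

$$Y(s,\varphi)\le s^{-1/2}Y(1,\varphi^*)\le Cs^{-1/2}\|\varphi\| .$$

By Minkowski's inequality, the left side of (5) is at most $\int_0^\infty e^{-s}Y(s,\varphi)\,ds$. This proves (5).

*Step 3: passing to $u_t$.* Let $\varphi=T(\sup_t|P'_tf|)$. Then $|u_t|\le\varphi$. The maximal theorem on $\mathcal M'$ and the chain rule give $\|\varphi\|+\mathcal N(\nabla u_t)\le C\|f\|$.

Put $w_t=(I-P_t)u_t$, so that $|u_t|\le P_t\varphi+|w_t|$. Since $(1-e^{-y})^2\le\min(y,1)$ for $y\ge0$, both $t^{-1}\|w_t\|^2$ and $\|\nabla w_t\|^2$ are at most $\|\nabla u_t\|^2$. Now (4) and (5) give

$$\mathcal N(u_t\nabla b_t)\le C\|f\|. \tag{6}$$

*Step 4: conclusion.* Let $z_t=t\mathcal Lv_t$. By the spectral theorem, each of $\mathcal N(\nabla v_t)$, $\mathcal N(\nabla z_t)$ and $\mathcal N(t^{-1/2}z_t)$ is at most $\|g\|$. So (4) gives $\mathcal N(z_t\nabla b_t)\le C\|g\|$. Write $b=b_t+t\mathcal Lb_t$ and integrate by parts:

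$$\int b\,u_t\mathcal Lv_t=\int b_t\nabla u_t\cdot\nabla v_t+\int u_t\nabla b_t\cdot\nabla(v_t+z_t)+\int z_t\nabla b_t\cdot\nabla u_t .$$

Integrating in $t$ and applying the Cauchy–Schwarz inequality with (6), we obtain $|\Lambda|\le C\|f\|\|g\|$. ∎

The last lemma realizes every relative perturbation of a positive definite matrix as a limit of deformations.

**Lemma 3.** If $A$ and $B$ are positive definite $n\times n$ matrices with $e^{-2\epsilon}A\preceq B\preceq e^{2\epsilon}A$, then $\|h(A)-h(B)\|\le S_h(\epsilon)$. Only smooth self-maps are needed.

*Proof.* Diagonalizing $A^{-1/2}BA^{-1/2}$ gives a basis $(v_k)$ of $\mathbb C^n$ and numbers $\beta_k\in[e^{-2\epsilon},e^{2\epsilon}]$ such that

$$A=\sum_kv_kv_k^*,\qquad B=\sum_k\beta_kv_kv_k^* .$$

The matrices $Z_k=iv_kv_k^*/|v_k|$ are linearly independent in the Lie algebra of the unitary group $U(n)$, and $-Z_k^2=v_kv_k^*$. Complete them to a basis by matrices $W_l$. For $\delta>0$, let $g$ and $g'$ be the left-invariant metrics with orthonormal bases $\{Z_k,\delta W_l\}$ and $\{\sqrt{\beta_k}Z_k,\delta W_l\}$.

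On a compact group, the LB operator of a left-invariant metric is minus the sum of the squares of an orthonormal basis of left-invariant fields [16]. For $w\in\mathbb C^n$, let $f_w(u)$ be the first coordinate of $uw$. The left-invariant field $Z$ maps $f_w$ to $f_{Zw}$. By invariance of Haar measure, $\|f_w\|$ is a fixed multiple of $|w|$. Hence the two LB operators act on these functions as

$$A_\delta=A-\delta^2\sum_lW_l^2,\qquad B_\delta=B-\delta^2\sum_lW_l^2 .$$

Take $\mathcal M=(U(n),g)\times(U(n),g')$ and $\tau(u,u')=(u',u)$. The singular values of $d\tau$ belong to $\{1,\beta_k^{\pm1/2}\}$ and have product $1$. So $\tau$ is an $\epsilon$-deformation.

Testing on the signals $f_w(u')$, one for each feature, gives $D_\tau(h)\ge\|h(A_\delta)-h(B_\delta)\|$. Let $\delta\to0$. ∎

### B. Proof of Theorem 1

Let $T_{ij}=\langle T\phi'_j,\phi_i\rangle$ and $B=(J-1)T$, so that $\|B\|\le C\epsilon$. The tensor $A=J(d\tau^*d\tau)^{-1}$ satisfies $\|A-I\|\le C\epsilon$ almost everywhere.

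Bi-Lipschitz maps preserve $H^1$. We may therefore test the eigenvalue equation for $\phi_i$ against $T\phi'_j$, and the one for $\phi'_j$ against $T^{-1}\phi_i$. After a change of variables this gives

$$\lambda_iT_{ij}=\int\nabla T\phi'_j\cdot\nabla\phi_i,\qquad\lambda'_j(T_{ij}+B_{ij})=\int A\nabla T\phi'_j\cdot\nabla\phi_i .$$

Consider first $i,j\ge1$. Subtracting,

$$(\lambda_i-\lambda'_j)T_{ij}=\sqrt{\lambda_i\lambda'_j}\,E_{ij}+\lambda'_jB_{ij},\qquad E_{ij}=\int(I-A)\frac{\nabla T\phi'_j}{\sqrt{\lambda'_j}}\cdot\frac{\nabla\phi_i}{\sqrt{\lambda_i}} . \tag{7}$$

On each manifold, the gradients of the eigenfunctions divided by the square roots of the eigenvalues are orthonormal. Also $\|\nabla Tf\|\le C\|\nabla f\|$. Hence $\|E\|\le C\epsilon$.

Take $s_i=\log\lambda_i$ and $s'_j=\log\lambda'_j$, and set

$$\theta(x)=\tanh\frac x2,\qquad\kappa(x)=\frac1{\cosh(x/2)},\qquad p(x)=\frac1{1+e^x}.$$

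Dividing (7) by $\lambda_i+\lambda'_j$ gives

$$\theta\odot T=\tfrac12\kappa\odot E+p\odot B. \tag{8}$$

Lemma 2 with $b=J-1$ bounds $(1-p)\odot B$ by $C\epsilon$. Thus $\|p\odot B\|\le C\epsilon$, and Lemma 1 gives $\|\theta\odot T\|\le C\epsilon$.

For $i,j\ge1$, define $T_0=\kappa^2\odot T$ and $T_1=\theta^2\odot T$. Their sum is $T$ because $\kappa^2+\theta^2=1$. The identities $\theta p=-p+\kappa^2/2$ and $x\kappa^2=(2x/\sinh x)\theta$, together with (8), give

$$T_1=\tfrac12(\theta\kappa)\odot E-p\odot B+\tfrac12\kappa^2\odot B,\qquad x\odot T_0=\frac{2x}{\sinh x}\odot(\theta\odot T).$$

By Lemma 1 and the preceding bounds, both have norm at most $C\epsilon$. The second is the matrix of $(\log\mathcal L)T_0-T_0\log\mathcal L'$.

It remains to treat the index $0$. Since $T1=1$, we have $T_{i0}=0$ for $i\ge1$. Since $\int JT\phi'_j=0$, we have $T_{0j}=-B_{0j}$ for $j\ge1$. Assign $T_{00}$ to $T_0$. Assign the row $(T_{0j})_{j\ge1}$, whose norm is at most $C\epsilon$, to $T_1$. ∎

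### C. Proof of Theorem 2

Subtracting a constant matrix from $h$ changes neither $S_h$ nor $\Omega_h$. So assume $h(0)=0$.

*Upper bound.* By Theorem 1, the contribution of $T_1$ to $D_\tau(h)$ is at most $C\epsilon\|h\|_\infty$. The contribution of $T_0$ is the norm of the block matrix

$$\big((\psi(s_i)-\psi(s'_j))(T_0)_{ij}\big)_{i,j\ge1}.$$

Let $H=\operatorname{diag}(s_1,\dots,s_n,s'_1,\dots,s'_n)$. Let $X$ have upper right block $C^{-1}((T_0)_{ij})_{1\le i,j\le n}$ and zeros elsewhere. For $C$ large enough, Theorem 1 gives $\|X\|\le1$ and $\|[H,X]\|\le\epsilon$. Every finite section of the block matrix therefore has norm at most $C\Omega_h(\epsilon)$, and so does the whole matrix.

*Lower bound by $\epsilon\|h\|_\infty$.* Given $\lambda>0$, scale the circle so that $\cos\theta$ has eigenvalue $\lambda$. Let $\tau(\theta)=\theta+t\sin\theta$ with $t=\epsilon/2$. By Taylor's formula, the mean of $T\cos$ is within $t^2/4$ of $-t/2$.

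For $f=w\cos\theta$ with $w\in\mathbb R^F$, the function $h(\mathcal L)Tf$ has mean zero, whereas $Th(\mathcal L)f=h(\lambda)w\,T\cos$. Taking the supremum over $w$ and $\lambda$ gives

$$S_h(\epsilon)\ge c\,\epsilon\|h\|_\infty. \tag{9}$$

*Lower bound by $\Omega_h$.* Let $H$ and $X$ be as in Definition 3. The Hermitian matrices $(X+X^*)/2$ and $(X-X^*)/2i$ satisfy the same constraints. At the cost of a factor $2$ we may thus assume $X=X^*$.

Work in an eigenbasis of $H$, and define $\odot$ using its eigenvalues. Let $k(x)=e^{-x^2}$, $Y=k\odot X$ and $A=e^H$. The matrix $Y$ is Hermitian. Since $k$ is the Fourier transform of a probability measure, $\|Y\|\le1$. Moreover,

$$X-Y=\frac{1-k(x)}x\odot[H,X],\qquad Z:=A^{1/2}YA^{-1/2}-Y=\frac{(e^{x/2}-1)k(x)}x\odot[H,X].$$

By Lemma 1, both have norm at most $C_1\epsilon$ for an absolute constant $C_1\ge2$.

Put $t_0=1/C_1$. Then

$$\|A^{1/2}e^{\pm it_0Y}A^{-1/2}\|=\|e^{\pm it_0(Y+Z)}\|\le e^{t_0\|Z\|}\le e^{\epsilon}.$$

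So $A$ and $B=e^{-it_0Y}Ae^{it_0Y}$ satisfy the hypothesis of Lemma 3.

Let $\Psi(t)=e^{-itY}\psi(H)e^{itY}$. Then $\|\Psi'(0)\|=\|[\psi(H),Y]\|$ and $\|\Psi''(t)\|\le2\|[\psi(H),Y]\|$. Lemma 3 and Taylor's formula give

$$S_h(\epsilon)\ge\|h(B)-h(A)\|=\|\Psi(t_0)-\Psi(0)\|\ge(t_0-t_0^2)\,\|[\psi(H),Y]\| .$$

Consequently $\|[\psi(H),X]\|\le CS_h(\epsilon)+2C_1\epsilon\|h\|_\infty$. By (9), this is at most $CS_h(\epsilon)$. ∎

### D. Proofs of Proposition 1 and Corollary 1

We follow the method of [9], [11], beginning with a Bernstein inequality. If $\chi$ is a bounded matrix-valued function with Fourier spectrum in $[-a,a]$, then

$$\|[\chi(H),X]\|\le2a\,\|\chi\|_\infty\|[H,X]\|. \tag{10}$$

To prove this, let $R_s(y)=(\chi(s)-\chi(y))/(s-y)$. The classical Bernstein inequality gives $\|R_s(y)\|\le\|\chi\|_\infty\min(a,2/|s-y|)$. Hence $\int\|R_s(y)\|^2dy\le8a\|\chi\|_\infty^2$. Since $R_s$ is entire of exponential type at most $a$, the Paley–Wiener theorem gives

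$$R_s(t)=\int R_s(y)\,\varrho(t-y)\,dy,\qquad \varrho(y)=\frac{\sin ay}{\pi y},\qquad\|\varrho\|^2=\frac a\pi .$$

Let $V=[H,X]$, written in an eigenbasis of $H$ with eigenvalues $s_i$. For vectors $f=(f_j)$ and $g=(g_i)$,

$$\langle[\chi(H),X]f,g\rangle=\int\sum_{i,j}V_{ij}\big\langle\varrho(s_j-y)f_j,\ R_{s_i}(y)^*g_i\big\rangle\,dy .$$

By the Cauchy–Schwarz inequality, its modulus is at most $\sqrt{8/\pi}\,a\|\chi\|_\infty\|V\|\|f\|\|g\|$. This proves (10).

Fix a real even Schwartz function $k$ with integral $1$ and spectrum in $[-1,1]$. The function $\psi_r(s)=\int\psi(s-ry)k(y)\,dy$ has spectrum in $[-1/r,1/r]$. Evenness of $k$ and the standard inequality $\omega_h(yr)\le(1+y)^2\omega_h(r)$ for $y\geq0$ give $\|\psi-\psi_r\|_\infty\le C\omega_h(r)$.

Let $r_n=2^{-n}$, and choose $m\ge1$ with $\epsilon\le r_m<2\epsilon$. Write

$$\psi=\psi_1+\sum_{n=1}^m(\psi_{r_n}-\psi_{r_{n-1}})+(\psi-\psi_{r_m}).$$

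Apply (10) to all terms but the last, and use $\|X\|\le1$ for the last. This gives

$$\Omega_h(\epsilon)\le C\epsilon\Big(\|h\|_\infty+\sum_{n=1}^m\frac{\omega_h(r_n)}{r_n}\Big).$$

Since $\omega_h(r_n)/r_n\le2\int_{r_n}^{2r_n}\omega_h(r)r^{-2}dr$, the right side is at most $C\epsilon K_\epsilon(h)$. With Theorem 2, this proves Proposition 1.

We turn to Corollary 1. In (a), $\psi$ is $B_h$-Lipschitz, so $\omega_h(r)\le2B_hr$. In (b), $\omega_h(r)\le Mr^{1+\alpha}$. In (c), $(\lambda\partial_\lambda)^2e^{-t\lambda}=(y^2-y)e^{-y}$ with $y=t\lambda$, and this has modulus at most $1$. So (b) applies with $\alpha=1$ and $M=\|\tilde h\|_{L^1}$.

For (d), we may assume $\gamma\le1$. Choose one representative eigenvalue in each group. For $s\in\mathbb R$, let $\psi_*(s)$ be the value of $h$ at the representative of the group that contains the log-eigenvalue nearest to $s$, with ties broken to the left.

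Log-eigenvalues in different groups are more than $\ell=\log(1+\gamma)$ apart. Hence $\psi_*$ is constant within distance $\ell/2$ of each log-eigenvalue. Mollify $\psi_*$ at scale $\ell/4$, and let $h_0$ be the resulting filter, with $h_0(0)=h(0)$. Then $|h-h_0|\le\delta$ on the spectrum, and $\omega_{h_0}(r)\le C\min(1,r^2/\gamma^2)$. Thus $D_\tau(h-h_0)\le C\delta$ and $K_\epsilon(h_0)\le C/\gamma$. ∎

### E. Proof of Theorem 3

The construction uses the classical unboundedness of alternating martingale transforms on $L^\infty$. We encode the martingale in lacunary frequencies, in the spirit of [17].

**A digit construction.** Fix integers $N\ge1$ and $m\ge2$. Put $q=32m$, $R=q^{N+1}$ and $\mathcal D=\{0,\dots,m-1\}^N$. For $n\in\mathbb Z^N$ let

$$\xi(n)=\sum_{k=1}^Nn_kq^k,\qquad\eta(n)=\sum_{k=1}^N(-1)^kn_kq^k .$$

Suppose $n\ne0$ and $|n_k|\le m$ for all $k$. Let $\ell(n)$ be the largest index of a nonzero entry. The terms of lower index have total modulus at most $q^{\ell(n)}/31$. Hence

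$$\xi(n)\ne0,\qquad\Big|\frac{\eta(n)}{\xi(n)}-(-1)^{\ell(n)}\Big|\le\frac1{15}. \tag{11}$$

In particular, the map $\xi(x)\mapsto\eta(x)$, $x\in\mathcal D$, is well defined and $16/15$-Lipschitz. It sends $0$ to $0$, and $0\le\xi(x)\le R/31$. We can therefore choose a smooth function $\Theta$, supported in $[0,R]$, with

$$\Theta(\xi(x))=\eta(x)\quad(x\in\mathcal D),\qquad|\Theta'|\le3,\qquad|\Theta|\le R .$$

We write $R_N$ and $\Theta_N$ when $N$ varies.

Next define the multilinear polynomial

$$G(c_1,\dots,c_N)=\sum_{k=1}^N(-1)^k\prod_{j\le k}\frac{1+c_j}2 .$$

On $[-1,1]^N$ the products lie in $[0,1]$ and decrease with $k$, so $-1\le G\le0$. Let $\hat G(n)$, for $n\in\{-1,0,1\}^N$, be the Fourier coefficients of $G(\cos\theta_1,\dots,\cos\theta_N)$. We claim that for real weights with $|w(n)-1|\le1/16$,

$$\sum_{n\ne0}w(n)\hat G(n)\frac{\eta(n)}{\xi(n)}\ge\frac N{10}. \tag{12}$$

Indeed, $\hat G=\sum_k(-1)^k\nu_k$, where $\nu_k$ is the following probability law. The entries $n_1,\dots,n_k$ are independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. The other entries vanish. Under $\nu_k$, the event $\ell(n)=k-j$ has probability $2^{-j-1}$ for $0\le j<k$. So

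$$(-1)^k\sum_{n\ne0}\nu_k(n)(-1)^{\ell(n)}=\sum_{j=0}^{k-1}(-1)^j2^{-j-1}\ge\frac14 .$$

By (11), replacing $(-1)^{\ell(n)}$ with $w(n)\eta(n)/\xi(n)$ changes this by at most $\frac{17}{16}\cdot\frac1{15}+\frac1{16}=\frac2{15}$. Since $\frac14-\frac2{15}\ge\frac1{10}$, summing over $k$ proves (12).

**Proof of (a).** Take $m=2$, and define an admissible filter by

$$\psi(s)=\sum_{N\ge1}\frac{\Theta_N(R_N(s-N))}{6R_N}.$$

The $N$th term is supported in $[N,N+1]$. Given a small $\epsilon$, let $N$ be the largest integer with $\epsilon2^NR_N\le1$. Then $N\ge c\log(1/\epsilon)$.

On $\mathbb C^{\mathcal D}$, let $\Sigma_k$ flip the $k$th digit, and put $\mathbf G=G(\Sigma_1,\dots,\Sigma_N)$. The $\Sigma_k$ are commuting Hermitian involutions, so $-I\preceq\mathbf G\preceq0$. By multilinearity,

$$\mathbf G_{xy}=2^{|n|}\hat G(n),\qquad n=x-y,$$

where $|n|$ counts the nonzero entries of $n$. Set

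$$H=\operatorname{diag}\big(N+\xi(x)/R\big),\qquad X_{xy}=\frac{\epsilon R\,\mathbf G_{xy}}{\xi(x-y)}\ \ (x\ne y),\qquad X_{xx}=0 .$$

Then $\|X\|\le\epsilon R2^N\le1$. Also $[H,X]=\epsilon(\mathbf G-\hat G(0)I)$ has norm at most $\epsilon$, because $\hat G(0)\in[-1,0]$.

Each $n$ arises from $2^{N-|n|}$ pairs $(x,y)$. For the constant unit vector $u$, (12) therefore gives

$$\langle[\psi(H),X]u,u\rangle=\frac\epsilon6\sum_{n\ne0}\hat G(n)\frac{\eta(n)}{\xi(n)}\ge\frac{\epsilon N}{60}.$$

This bounds $\Omega_h(\epsilon)$ from below. Theorem 2 gives the bound for $S_h(\epsilon)$.

**Proof of (b).** Now take $m=16N$.

*Step 1: the circle.* We use normalized measure on the circle. Put $\zeta(x)=R+\xi(x)$ and

$$U(\theta)=m^{-N/2}\sum_{x\in\mathcal D}e^{i\zeta(x)\theta},\qquad V(\theta)=m^{-N/2}\sum_{x\in\mathcal D}\frac{\eta(x)}Re^{i\zeta(x)\theta},\qquad a(\theta)=\sum_{n\ne0}\hat G(n)\frac{e^{i\xi(n)\theta}}{i\xi(n)} .$$

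Then $\|U\|=1$ and $\|V\|\le1$, and both second derivatives are bounded by $4R^3$. The function $a$ is real, and $a'(\theta)=G(\cos q\theta,\dots,\cos q^N\theta)-\hat G(0)$ has modulus at most $1$. Since $a$ has mean zero and period $2\pi/q$, also $|a|\le1$.

For $0\le t\le1/8$, let $\vartheta_t(\theta)=\theta+ta(\theta)$ and

$$I(t)=\langle U\circ\vartheta_t,V\rangle-\langle V\circ\vartheta_t,U\rangle .$$

We have $I(0)=0$. By (11), if $x,y\in\mathcal D$, $n\in\{-1,0,1\}^N$ and $\xi(x-y)=\xi(n)$, then $x-y=n$. Hence

$$I'(0)=\langle aU',V\rangle-\langle aV',U\rangle=\sum_{n\ne0}w(n)\hat G(n)\frac{\eta(n)}{\xi(n)},\qquad w(n)=m^{-N}\sum_{y:\ y,\,y+n\in\mathcal D}\frac{\zeta(y)}R .$$

Here $15/16\le(1-1/m)^N\le w(n)\le32/31$. So (12) and Taylor's formula give

$$|I(t)|\ge tN/10-4t^2R^3. \tag{13}$$

*Step 2: transfer to $\mathcal M$.* Let $z\in\mathbb R^d$ be normal coordinates at a point of $\mathcal M$. Choose a real $\chi\in C_c^\infty(\{|z|<1\})$ with $\int\chi^2=1$. Choose $\chi_1\in C_c^\infty(\mathbb R^d)$ with $0\le\chi_1\le1$ and $\chi_1=1$ for $|z|\le2$. For small $r>0$ and $2\pi$-periodic $W$, define

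$$Q_rW(z)=r^{-d/4}\chi(z/\sqrt r)\,W(z_1/r),\qquad\tau_{r,t}(z)=z+tr\,a(z_1/r)\,\chi_1(z/\sqrt r)\,e_1 .$$

In this step $N$ is fixed and $r\to0$. All estimates are uniform in $t\in[0,1/8]$.

We have $D\tau_{r,t}=I+tM$, where $M$ has rank at most one and $\|M\|\le1+O(\sqrt r)$. The displacement is $O(tr)$, and in orthonormal frames the differential is $I+tM+O(tr)$. For small $r$, its singular values and determinant thus lie in $[1-2t,1+2t]$. The map is strictly increasing in $z_1$, fixes the other coordinates, and is the identity outside a small ball. It is therefore a smooth $4t$-deformation with the additional properties stated in (b).

We use three facts.

1. By periodic averaging, $\langle Q_rW_1,Q_rW_2\rangle\to\langle W_1,W_2\rangle$, uniformly on $C^1$-bounded sets.
2. For $W=U,V$, we have $\|TQ_rW-Q_r(W\circ\vartheta_t)\|=O(\sqrt r)$. Indeed, $\chi_1(z/\sqrt r)=1$ on both supports, and the argument of $\chi$ moves by at most $\sqrt r$.
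3. For fixed $\zeta$, we have $\|(r^2\mathcal L-\zeta^2)Q_re^{i\zeta\theta}\|=O(\sqrt r)$. Indeed, the metric is Euclidean up to $O(r)$ on the support. Every term in which fewer than two derivatives fall on the exponential gains a factor $O(\sqrt r)$.

Let $h$ be any admissible filter with

$$h(\zeta(x)^2/r^2)=\frac{\eta(x)}{6R}\qquad(x\in\mathcal D). \tag{14}$$

Since $|h(\lambda)-h(\mu)|\le2|\lambda-\mu|/\mu$, the third fact and the spectral theorem give $h(\mathcal L)Q_rU=\frac16Q_rV+o(1)$ in $L^2$, uniformly over such $h$. With the first two facts,

$$\big\langle(h(\mathcal L)T-Th(\mathcal L))Q_rU,\ Q_rU\big\rangle=\tfrac16I(t)+o(1),\qquad\|Q_rU\|=1+o(1). \tag{15}$$

*Step 3: one filter for all $\epsilon$.* Choose $r_N<1$ successively, so small that Step 2 applies, both errors in (15) are at most $R_{N+1}^{-3}$, and the intervals $[R_N^2/r_N^2,\,4R_N^2/r_N^2]$ are pairwise disjoint. Then

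$$h(\lambda)=\sum_{N\ge1}\frac{\Theta_N(r_N\sqrt\lambda-R_N)}{6R_N}$$

is admissible and satisfies (14) with $r=r_N$ for every $N$.

Given a small $\epsilon$, let $N$ be the largest integer with $\epsilon R_N^3\le1$. Then $R_{N+1}^{-3}<\epsilon$. Since $\log R_N=(N+1)\log(512N)$, we also have

$$N\ge c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

For $\tau=\tau_{r_N,\epsilon/4}$, (13) and (15) give $D_\tau(h)\ge c\,\epsilon N-C\epsilon$. This proves (b). ∎

### F. Proof of Theorem 4

Let $f'_l$ be the features on $\mathcal M'$ with input $f$, and let $f_l$ be the features on $\mathcal M$ with input $Tf$. Put $e_l=\|f_l-Tf'_l\|$, so that $e_0=0$. Since $T$ commutes with $\sigma$,

$$e_l\le\|h_l(\mathcal L)f_{l-1}-Th_l(\mathcal L')f'_{l-1}\|\le\|h_l\|_\infty\,e_{l-1}+D_\tau(h_l)\,\|f'_{l-1}\| .$$

Also $\|f'_l\|\le\|h_l\|_\infty\|f'_{l-1}\|$. Induction gives (2).

For (3), note that $\Phi(\mathbf H,\mathcal L_\tau,f)=T^{-1}\Phi(\mathbf H,\mathcal L,Tf)$, and apply Theorem 2 and Proposition 1.

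For the converse, the ReLU satisfies $y=\sigma(y)-\sigma(-y)$. Hence $(h_1(\mathcal L)T-Th_1(\mathcal L'))f$ is the difference of the network errors at the inputs $f$ and $-f$. One of these two errors has at least half its norm. ∎
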